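\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Dead Time Is Not Free: Data-Rate Theorems for\\ Networked Control without Packet Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over an ideal digital channel, a constant delay does not change the number of bits needed to stabilize a linear plant. This paper shows that it does over a network with bounded time-varying delays and no packet numbers. The sensor sends one packet from a finite alphabet at every sampling instant, and the receiver keeps an arbitrary one of the packets that arrive together. Encoder and controller are unrestricted and have to keep the state bounded under bounded disturbances.
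For sawtooth delay patterns and no dead time, the exact stabilizability threshold is found. One sample of dead time can then double the required packet length, and no dead time can do worse. In all other cases, with sawtooth or arbitrary patterns, the minimal alphabet size is determined up to a universal constant factor for every unstable, stabilizable and detectable plant. The formula shows that dead time can cost an unbounded number of bits for arbitrary patterns too. With packet numbering, the threshold is found exactly and does not depend on the dead time.
\end{abstract}

\section{Introduction}

Constant and time-varying delays play different roles in networked control. A known constant delay is compensated by an internal model, as in the Smith predictor \cite{Smith} and its filtered version for unstable plants \cite{Normey}. The time-varying part is treated as an uncertainty that the loop has to tolerate.

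Steinberger and Horn \cite{SH_Smith} showed that this uncertainty cannot be described by a delay bound alone. Measurements travel in separate packets, several of which may arrive at once, so that the selection rule of the receiver matters. They distinguish two protocols that rely on packet numbers and a third that does not, and give sufficient small gain conditions for a given filtered Smith predictor, see also \cite{SH_LCSS,SH_acausal}. The constant delay drops out of their condition except through the design of the predictor filter. Two questions remain. What does the absence of packet numbers cost for the \emph{best possible} design? And can that design still remove the constant delay at no cost?

Data-rate theorems answer questions of this kind for other channels. Over a noiseless channel, the threshold depends only on the product $\Lambda$ of the moduli of the unstable eigenvalues \cite{TatikondaMitter,NairEvans}, and constant delays have no influence \cite{NairEvans,Kostina}. For memoryless noisy channels and bounded disturbances, $\log\Lambda$ has to be compared with the zero-error feedback capacity \cite{Shannon,MatveevSavkin}. The reason is that the controller can signal back to the sensor through the plant \cite{MatveevSavkin,SahaiMitter}. Channels with memory are studied in \cite{ZhaoPermuter,Saberi}. Zero-error coding for reordering and timing channels is treated in \cite{AhlswedeKaspi,Langberg,KovacevicPopovski}, where the receiver obtains every symbol.

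The relative degree of the plant is known to affect the required signal-to-noise ratio if the design is restricted to be linear and time-invariant \cite{Braslavsky}. It is also known that feedback delay can reduce the Shannon capacity of a Markov channel \cite{Viswanathan}. We are not aware of an earlier worst-case data-rate theorem for unrestricted encoders and controllers in which the dead time of the plant appears.

Let the delays vary over $L\ge2$ values, and let one packet with $q$ possible contents be sent per sampling instant. The contributions are:
\begin{enumerate}
\item[(a)] For the two protocols with numbering, the plant can be stabilized if and only if $q>\Lambda^L$, whatever the dead time.
\item[(b)] Without numbering, there is a threshold on $\Lambda$ that depends on the plant only through the total constant delay $\delta$ of the loop.
\item[(c)] Without numbering and for sawtooth delay patterns, the condition is still $q>\Lambda^L$ if $\delta=1$. For every $\delta\ge2$ it becomes $q\ge\Lambda^{2L}$ once $L$ is large, with $\Lambda^L$ kept fixed. One sample of dead time can thus double the packet length.
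\item[(d)] Apart from the case of sawtooth patterns with $\delta=1$, the least $q$ without numbering is given, up to a universal constant factor, by one explicit expression in $\Lambda$, $L$ and $\delta$.
\end{enumerate}
The reduction from control to coding uses known tools: volume arguments \cite{TatikondaMitter,NairEvans}, signaling through the plant \cite{MatveevSavkin,SahaiMitter}, and list decoding with fractional covers \cite{Shannon,Elias}. The new ingredients are the network strategies that exploit the dead time and a code that matches them.

Section~\ref{sec:problem} defines the setting. Sections~\ref{sec:num} and~\ref{sec:nonum} state the results with and without numbering, and Section~\ref{sec:summary} lists open points. The main proofs are in the appendices.\medskip

\emph{Notation:} The packet alphabet is $\mathcal{Q}=\{1,\ldots,q\}$ with $q\ge2$. The length of a word $o$ is $|o|$, and $\ast^j$ stands for $j$ copies of the symbol $\ast$. Intervals of time instants consist of integers. The norm $\|\cdot\|$ is Euclidean, and $\ln^+x=\max\{0,\ln x\}$.

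\section{Problem Formulation}
\label{sec:problem}

The plant may have several inputs and outputs and is given by
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k\,,\qquad y_k=Cx_k+v_k\,.
\end{equation}

\begin{assumption}[Plant]\label{as:plant}
The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. The eigenvalues $\lambda_i$ of $A$ satisfy
\[
\Lambda=\prod_i\max\{1,|\lambda_i|\}>1\,.
\]
The vectors $x_0$, $w_k$, $v_k$ are unknown and have norm at most one.
\end{assumption}

Let $r\ge1$ be the least integer with $CA^{r-1}B\neq0$. It exists because the transfer matrix has an unstable pole. A dead time is included in the state. Each of its samples increases $r$ by one and leaves $\Lambda$ unchanged.

\begin{assumption}[Network]\label{as:net}
At every instant $j\ge0$ the sensor sends one packet with content $s_j\in\mathcal{Q}$. It reaches the controller at instant $j+\underline\tau+\tau_j$, where $\tau_j\in\{0,\ldots,\bar\tau\}$ is unknown. The integers $\underline\tau\ge0$ and $\bar\tau\ge1$ are known. One of two classes of patterns $(\tau_j)$ is admissible:
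\begin{enumerate}
\item[(i)] \emph{arbitrary patterns}, with no further restriction;
\item[(ii)] \emph{sawtooth patterns}, with $\tau_{j+1}=\tau_j-1$ whenever $\tau_j>0$.
\end{enumerate}
\end{assumption}

A sawtooth pattern describes a link that is blocked for at most $\bar\tau$ steps and then releases all waiting packets together. The pattern $(\bar\tau,\ldots,1,0,\bar\tau,\ldots,1,0,\ldots)$, used as the worst case in \cite{SH_Smith}, is of this type. We say that packet $j$ arrives in \emph{slot} $j+\tau_j$. The following protocols are those of \cite{SH_Smith}.

\begin{definition}[Protocols]
Among the packets arriving in slot $k$, if there are any, the receiver selects
\begin{enumerate}
\item[$\mathcal{P}_1$:] the newest, unless a newer one was selected before;
\item[$\mathcal{P}_2$:] the newest;
\item[$\mathcal{P}_3$:] an arbitrary one.
\end{enumerate}
The observation $o_k$ is the content of the selected packet. If none is selected, i.e., if the hold mechanism is active, $o_k=\ast$.
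\end{definition}

The packet numbers behind $\mathcal{P}_1$ and $\mathcal{P}_2$ belong to the network and are not counted in $q$. Under $\mathcal{P}_3$, any label has to be part of $s_j$.

\begin{definition}[Stabilizability]
The loop is \emph{stabilizable} if there are causal maps
\[
s_k=\mathcal{E}_k(y_0,\ldots,y_k)\,,\qquad u_k=\mathcal{C}_k(o_0,\ldots,o_{k-\underline\tau})
\]
for which $x_k$ and $u_k$ are bounded uniformly over time, initial states, disturbances, admissible patterns and selections. The least $q\ge2$ for which this is possible is denoted by $q^\star$.
\end{definition}

The minimal packet length is thus $\lceil\log_2q^\star\rceil$ bits. Necessary conditions for stabilizability apply in particular to every quantized implementation of a Smith predictor. All results are expressed through
\begin{equation}\label{eq:par}
L=\bar\tau+1\,,\qquad G=\Lambda^L\,,\qquad \delta=r+\underline\tau\,.
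\end{equation}
Here $G$ is the volume growth over $L$ steps and $\delta$ is the total constant delay. The case without dead time is $\delta=1$. Assumptions~\ref{as:plant} and~\ref{as:net} hold throughout.

\begin{remark}
As in \cite{SH_Smith}, transmission is time-triggered, and this matters. A sensor that may pause can avoid simultaneous arrivals by sending once every $L$ steps. Protocol $\mathcal{P}_3$ with sawtooth patterns has a second reading, however, in which pausing is no remedy. The network reads the output register of the sensor at unknown instants and delivers each reading, without a time stamp, before it takes the next. Deliveries are at most $L$ steps apart. This is a version of the common small-delay model \cite{Heemels}, and an empty register is just one more symbol in it.
\end{remark}

\section{Stabilizability with Packet Numbering}
\label{sec:num}

The first result serves as a reference. With numbering, the loop behaves as if one packet were delivered every $L$ steps, and the constant delay is irrelevant.

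\begin{theorem}[Numbered packets]\label{th:num}
Under $\mathcal{P}_1$ or $\mathcal{P}_2$, for either class of patterns and every $\delta\ge1$, the loop is stabilizable if and only if $q>\Lambda^L$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:first}.
\end{IEEEproof}

\section{Stabilizability without Packet Numbering}
\label{sec:nonum}

Protocol $\mathcal{P}_3$ is used in this entire section. Its analysis rests on the fact that the plant is the only acknowledgment channel. Through it, the sensor can learn $o_k$ at instant $k+\delta$ and not earlier.

\begin{theorem}[Relevant plant data]\label{th:threshold}
Fix $q$, $\bar\tau$ and the class of patterns. There is a nonincreasing sequence $\Lambda^\star(\delta)$, $\delta\ge1$, such that every loop with $\Lambda<\Lambda^\star(\delta)$ is stabilizable and no loop with $\Lambda>\Lambda^\star(\delta)$ is.
\end{theorem}
\begin{IEEEproof}
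See Appendix~\ref{app:first}.
\end{IEEEproof}

\subsection{The price of the first sample of dead time}

\begin{theorem}[Unnumbered packets]\label{th:short}
\mbox{}
\begin{enumerate}
\item[(a)] For sawtooth patterns and $\delta=1$, the loop is stabilizable if and only if $q>\Lambda^L$.
\item[(b)] For either class and every $\delta$, it is stabilizable if
\begin{equation}\label{eq:suff}
q>\min\big\{\Lambda^{2L-1},\,L\Lambda^L\big\}\,.
\end{equation}
\item[(c)] Let $\delta\ge2$, or let the patterns be arbitrary. If the loop is stabilizable, then
\begin{equation}\label{eq:nec}
q\ge\frac{NG^2}{G+\sum_{i=1}^{N-1}\Lambda^i}\qquad\text{for }N=1,\ldots,L\,.
\end{equation}
\item[(d)] For arbitrary patterns, $\delta\ge2$ and $q=2$, the loop is stabilizable if and only if $\Lambda^{2L-1}<2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:first}.
\end{IEEEproof}

The mechanism behind (c) is a dilemma. If the sensor uses many different symbols within $L$ steps, the receiver cannot tell which of them it has obtained. If the sensor repeats a symbol, the network can present that symbol on two occasions and discard everything else. For sawtooth patterns, an immediate acknowledgment resolves the dilemma, since the repetition stops in time. An acknowledgment that is one step late does not.

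\begin{corollary}[Sharp limits]\label{cor:limits}
Let $\delta\ge2$, or let the patterns be arbitrary.
\begin{enumerate}
\item[(i)] For every $G>1$ there is an $L_0(G)$ such that $q^\star=\lceil G^2\rceil$ whenever $\Lambda^L=G$ and $L\ge L_0(G)$.
\item[(ii)] For fixed $\Lambda$, the ratio $q^\star/(L\Lambda^L)$ tends to one as $L\to\infty$, uniformly in $\delta$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (i), take $N=\lceil\sqrt L\,\rceil$. Then $\Lambda^N\to1$, so the bound \eqref{eq:nec} tends to $G^2$ and eventually exceeds $\lceil G^2\rceil-1$. On the other hand, $q=\lceil G^2\rceil$ satisfies \eqref{eq:suff}. For (ii), take $N=L-\lceil2\ln L/\ln\Lambda\rceil$. The denominator in \eqref{eq:nec} is at most $G(1+1/L)$, and \eqref{eq:suff} gives $q^\star\le LG+1$.
\end{IEEEproof}

Case (i) describes fast sampling of a given continuous-time plant with a given delay variation. For sawtooth patterns, one sample of dead time raises $q^\star$ from $\lfloor G\rfloor+1$ to $\lceil G^2\rceil$, although that sample lasts an arbitrarily short time. The number of bits can never more than double, because $q=(\lfloor G\rfloor+1)^2$ always satisfies \eqref{eq:suff}. In case (ii), every design asymptotically spends as many extra bits as a packet counter modulo $L$.

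\subsection{Examples}

The plant studied in \cite{SH_Smith} has one unstable pole $\Lambda=e^{0.05}$ and five samples of dead time. With $\underline\tau=0$ this gives $\delta=6$. Table~\ref{tab:ex} lists the largest admissible $\bar\tau$ for one-bit packets. The entries follow from Theorems~\ref{th:num} and~\ref{th:short}, since $\Lambda^{13}<2<\Lambda^{14}$ and since \eqref{eq:nec} with $L=9$, $N=4$ requires $q>2.01$.

\begin{table}[!t]
\centering
\caption{Largest admissible $\bar\tau$ for $\Lambda=e^{0.05}$ and $q=2$}
\label{tab:ex}
\begin{tabular}{lcc}
\hline
 & $\delta=1$ & $\delta=6$\\
\hline
$\mathcal{P}_1$, $\mathcal{P}_2$ & 12 & 12\\
$\mathcal{P}_3$, sawtooth patterns & 12 & 6 or 7\\
$\mathcal{P}_3$, arbitrary patterns & 6 or 7 & 6\\
\hline
\end{tabular}
\end{table}

As a second example, take sawtooth patterns, $L=400$ and $G=15$. For $\delta=1$, four bits are necessary and sufficient. For any $\delta\ge2$, \eqref{eq:nec} with $N=40$ requires $q>133$, while $q=225$ satisfies \eqref{eq:suff}. The minimal packet length is then eight bits.

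\subsection{Data-rate theorem for any dead time}

Between the two limits of Corollary~\ref{cor:limits}, the ratio of the bounds \eqref{eq:suff} and \eqref{eq:nec} is unbounded. The next theorem shows that the length of the dead time decides where $q^\star$ lies.

\begin{theorem}[Minimal alphabet size]\label{th:main}
Let $\delta\ge2$, or let the patterns be arbitrary. Put $m=\lceil\delta/L\rceil$, let $z$ be the positive solution of
\begin{equation}\label{eq:z}
z\,\Lambda^{z/m}=\Lambda^L\,,
\end{equation}
and put $Z=\min\{L,z\}$. The loop is stabilizable if $q>10\,Z\Lambda^L$. It is not stabilizable if $q<Z\Lambda^L/50$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:suff} and~\ref{app:nec}.
\end{IEEEproof}

Hence the minimal packet length equals
\[
L\log_2\Lambda+\log_2Z
\]
up to an additive constant that is the same for all plants, delay bounds and dead times. The first term is the payload of Theorem~\ref{th:num}. The second is the header that replaces the packet numbers. It is nondecreasing in $\delta$ and tends to $\log_2\min\{L,G\}$ as $\delta\to\infty$. The constants $10$ and $50$ are not optimized.

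\begin{corollary}[Unbounded price for arbitrary patterns]
Let the patterns be arbitrary, $L\ge16$ and $\Lambda=L^{1/L}$. Then
\begin{align*}
q^\star&\le 10L^2\,\frac{\ln\ln L}{\ln L}+1 &&\text{if }\delta\le L\,,\\
q^\star&\ge \frac{L^2}{50e} &&\text{if }\delta\ge L\ln L\,.
\end{align*}
The number of additional bits caused by the dead time therefore tends to infinity with $L$.
\end{corollary}
\begin{IEEEproof}
Here $G=L$, so $Z=z<L$. For $m=1$, the left-hand side of \eqref{eq:z} at $L\ln\ln L/\ln L$ equals $L\ln\ln L\ge L$, which bounds $z$ from above. For $m\ge\ln L$, one has $z=L\Lambda^{-z/m}\ge L/e$.
\end{IEEEproof}

\section{Summary and Outlook}
\label{sec:summary}

As far as the data rate is concerned, packet numbers allow the constant and the time-varying delay to be treated separately. Without them, and with time-triggered transmission, no predictor of any kind achieves this separation in general. Dead time postpones the acknowledgments that pass through the plant, and this can cost as many bits as the payload itself.

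Outside the exact cases of Theorem~\ref{th:short} and the limits of Corollary~\ref{cor:limits}, $q^\star$ has been determined only up to a constant factor. A closed form for $\Lambda^\star(\delta)$ remains open. The sufficiency proofs use large signaling inputs and, in part, random codes, so they do not provide good performance. Practical designs, uncertain plants and packet dropouts are natural next steps.

\appendices

\section{From Control to Coding and Back}
\label{app:red}

When a transmission is considered on its own, its packets and slots are numbered $1,2,\ldots$ A \emph{strategy} is a sequence of maps $s_t=f_t(o_1,\ldots,o_{t-\delta})$. It \emph{produces} a word $o$ of length $n$ if, starting from an empty network, some admissible pattern and selection give $o_1\cdots o_n=o$. It \emph{clears with} $o$ if this can happen with packets $1,\ldots,n$ all arriving by slot $n$. Any admissible pattern can then follow.

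An \emph{$(n,M,K)$-code} is a family of $M$ strategies such that each word of length $n$ is produced by at most $K$ of them. Let $M(n)\le(q+1)^n$ be the largest size of a code with $K=1$. A \emph{transfer} of duration $n$ is a family of strategies, one per message, such that $o_1\cdots o_n$ determines the message even if earlier packets are still on the way at the start.

\begin{lemma}\label{lem:transfer}
Let $\rho>\Lambda$. If there are transfers of arbitrarily large duration $n$ with at least $\rho^n$ messages, the loop is stabilizable.
\end{lemma}
\begin{IEEEproof}
\emph{Quantizer.} Put $\ell=n+\underline\tau$. The image under $A^\ell$ of a ball of any radius can be covered by $c\prod_j\max\{1,\sigma_j(A^\ell)\}$ balls of half that radius. Here $\sigma_j$ are the singular values and $c$ depends only on the state dimension. By the spectral radius formula for the exterior powers of $A$, this number is $\Lambda^{\ell+o(\ell)}$. Fix a transfer with $\ell\ge r$ that has at least this many messages.

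\emph{Controller.} Let $A+BF$ be Schur and let $\bar u$ satisfy $CA^{r-1}B\bar u\ne0$. Identify $\ast$ with the number $0$ and put $o_k=0$ for $k<0$. With $\hat x_0=0$, use
\[
u_k=F\hat x_k+\gamma\,o_{k-\underline\tau}\,\bar u\,,\qquad
\hat x_{k+1}=A\hat x_k+Bu_k+\eta_k\,.
\]
A transfer starts at every instant $i\ell$ and is decoded by instant $(i+1)\ell-1$. At that instant, $\eta_k$ is the center of the ball named by the message. At all other instants $\eta_k=0$. The error $e_k=x_k-\hat x_k$ obeys $e_{k+1}=Ae_k+w_k-\eta_k$.

\emph{Acknowledgments.} Suppose that at instant $k$ the sensor knows $o_0,\ldots,o_{k-\delta-1}$. It can then compute $u_0,\ldots,u_{k-r-1}$ and $\hat x_{k-r}$. A Luenberger observer gives $x_{k-r}$ up to an error with a bound independent of the inputs. The difference $y_k-CA^rx_{k-r}-CA^{r-1}Bu_{k-r}$ has such a bound too. Thus the sensor knows $\gamma\,o_{k-\delta}\,CA^{r-1}B\bar u$ up to an error bounded independently of $\gamma$. For large $\gamma$ it recovers $o_{k-\delta}$. By induction, it can execute any strategy.

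\emph{Boundedness.} At instant $i\ell$, $i\ge1$, the sensor knows $e_{i\ell-r}$ up to the observer error, and it knows $\eta_{i\ell-1}$ from its previous message. It therefore has an estimate $\tilde e_i$ with $\|\tilde e_i-e_{i\ell}\|\le c_1$, where $c_1\ge1$ depends only on the plant and the observer. Put $\tilde e_0=0$. Apply the quantizer to the ball of radius $R+c_1$ about the origin, and let the message name a ball that contains $A^\ell\tilde e_i$. If $\|e_{i\ell}\|\le R$, then
\[
\|e_{(i+1)\ell}\|\le\frac{R+c_1}{2}+c_1\|A^\ell\|+\sum_{j=0}^{\ell-1}\|A^j\|\le R
\]
for $R\ge1$ large enough. So $e_k$ and $\eta_k$ are bounded. Since $A+BF$ is Schur, $\hat x_k$, $x_k$ and $u_k$ are bounded as well.
\end{IEEEproof}

\emph{Repetition.} Under $\mathcal{P}_3$, let a symbol be sent $2L-1$ times. The last $L$ slots of this block contain an arrival, and every packet arriving in them belongs to the block. One symbol is thus conveyed with certainty, whatever was sent before.

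\begin{lemma}\label{lem:list}
Under $\mathcal{P}_3$, the loop is stabilizable if one of the following holds for some $\rho>\Lambda$:
\begin{enumerate}
\item[(a)] for a fixed $K$ and all large $n$ there is an $(n,M,K)$-code with $M\ge\rho^n$;
\item[(b)] there are a constant $c$ and a random strategy that produces each word $o$ with probability at most $c\rho^{-|o|}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Keep at least $M/q$ strategies with the same first symbol $s_1$. To remove the influence of earlier packets, both ends replace $o$ by a word $\tilde o$, and the strategies are run on $\tilde o$.

For sawtooth patterns, replace the first entry other than $\ast$ by $s_1$. Earlier packets can only arrive together with packet $1$, so $\tilde o$ is produced from an empty network by selecting packet~$1$.

For arbitrary patterns, replace the first $L$ entries by $\ast^{L-1}s_1$. Earlier packets and packet $1$ have arrived by slot $L$. So $\tilde o$ is produced from an empty network by postponing all arrivals in slots $1,\ldots,L$ to slot $L$ and selecting packet $1$ there.

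In both cases $\tilde o$ confines the message to a list of at most $K$ candidates. After $\delta$ more steps the sender knows this list and sends the position of the message in it by repetition. This is a transfer of duration $n+O(1)$, and Lemma~\ref{lem:transfer} applies with a slightly smaller $\rho$.

(b) Take $\Lambda<\rho_1<\rho$ and $M=\lceil\rho_1^n\rceil$ independent copies of the strategy. The probability that some word of length $n$ is produced by more than $K$ of them is at most $(q+1)^n(Mc\rho^{-n})^{K+1}$. It tends to zero if $(\rho/\rho_1)^{K+1}>q+1$. Now use (a).
\end{IEEEproof}

Let $X_u$ be the invariant subspace of $A$ for the eigenvalues of modulus greater than one. On $X_u$, the map $A$ multiplies volumes by $\Lambda$.

\begin{lemma}\label{lem:code}
If the loop is stabilizable, then $M(n)\ge c\Lambda^n$ for some $c>0$ and all $n$.
\end{lemma}
\begin{IEEEproof}
Let $\|x_k\|\le R$ always hold, and set $w_k=0$, $v_k=0$. Since $y_k$ depends only on $x_0$ and $u_0,\ldots,u_{k-r}$, each $x_0$ makes the sensor follow a strategy. In the unit ball of $X_u$, choose a maximal set of initial states whose images under $A^n$ are more than $2R$ apart. Comparing volumes shows that it has at least $\Lambda^n(2R)^{-\dim X_u}$ elements. If two of them produced the same word of length $n$, the inputs $u_0,\ldots,u_{n-1}$ would agree. The two states $x_n$ would then be more than $2R$ apart, which is impossible.
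\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let the loop be stabilizable.
\begin{enumerate}
\item[(a)] Let a finite family of nonempty words, possibly with repetitions, carry weights $\omega(o)\ge0$. If every strategy clears with words of total weight at least one, then
$\sum_o\omega(o)\Lambda^{-|o|}\ge1$.
\item[(b)] If there are $Q$ words of length $\ell$ such that every strategy clears with one of them, then $Q>\Lambda^\ell$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Take an $(n,M(n),1)$-code with $n\ge\max|o|$. Those of its strategies that clear with $o$ continue as a code of length $n-|o|$ with $K=1$. Summing the weights over all strategies gives
\[
M(n)\le\sum_o\omega(o)\,M(n-|o|)\,.
\]
If the claim failed, some $\rho<\Lambda$ would satisfy $\sum_o\omega(o)\rho^{-|o|}\le1$. Induction would give $M(n)=O(\rho^n)$, contrary to Lemma~\ref{lem:code}.

(b) Let $x_0=0$ and $v_k=0$. Let $w_k$ range over the unit ball $\mathcal{B}$ of $X_u$ at the instants $\ell-1,2\ell-1,\ldots$ and vanish otherwise. We choose words from the family one after another. Let $E_i$ be the set of values of $\sum_{j<i\ell}A^{i\ell-1-j}w_j$ over all disturbances for which the loop can clear with the first $i$ chosen words in succession. These runs have the same inputs before instant $i\ell$. Hence the diameters of the $E_i$ are bounded.

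The next $\ell$ packets do not depend on $w_{(i+1)\ell-1}$, and each run can be continued with one of the $Q$ words. So $E_i$ is a union of $Q$ subsets, one per word. Choose a word whose subset $E'$ is nonempty and satisfies $\vol\overline{E'}\ge\vol\overline{E_i}/Q$. Then $E_{i+1}\supseteq A^\ell E'+\mathcal{B}$, and the Brunn--Minkowski inequality implies
\[
\vol\overline{E_{i+1}}\ge\frac{\Lambda^\ell}{Q}\vol\overline{E_i}+\vol\mathcal{B}\,.
\]
For $Q\le\Lambda^\ell$ these volumes would be unbounded.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th:num}--\ref{th:short}}
\label{app:first}

Under each protocol, packets $1,\ldots,L$ may all arrive in slot $L$. Every strategy therefore clears with one of the $q$ words $\ast^{L-1}s$. By Lemma~\ref{lem:cover}(b), $q>\Lambda^L$ is always necessary.

\emph{Theorem~\ref{th:num}.} Send each symbol in a block of $L$ packets, starting with a block of known content. The first packet of a block arrives within the slots of that block. Under $\mathcal{P}_1$ and $\mathcal{P}_2$, at least one packet of the block is therefore selected in these slots. Any other packet selected in them belongs to the preceding block. If a symbol different from the preceding one is observed, it is the new symbol. Otherwise the new symbol equals the preceding one. This transfers $q^n$ messages in $(n+1)L$ steps, and Lemma~\ref{lem:transfer} applies if $q>\Lambda^L$. \hfill$\blacksquare$

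\emph{Theorem~\ref{th:threshold}.} Put $\Lambda^\star(\delta)=\liminf_nM(n)^{1/n}$ and use Lemmas~\ref{lem:list}(a) and~\ref{lem:code}. The sequence is nonincreasing because a strategy for one delay is also a strategy for any smaller delay. \hfill$\blacksquare$

\emph{Theorem~\ref{th:short}(a).} The sender repeats its current symbol until a slot with an arrival and changes to the next symbol immediately afterwards. This is a strategy since $\delta=1$. Each arrival empties the network, so each arrival after the first delivers exactly the next symbol. There are at least $n+1$ arrivals in $(n+1)L$ slots. Apply Lemma~\ref{lem:transfer}.

\emph{(b)} For $q>\Lambda^{2L-1}$, use repetition and Lemma~\ref{lem:transfer}. For $q>L\Lambda^L$, send independent uniform symbols. A word of length $n$ that can be produced has an arrival in each of the $\lfloor n/L\rfloor$ intervals $(iL,iL+L]$. Take the first in each interval. These arrivals select distinct packets, with at most $L$ candidates for each. The word is therefore produced with probability at most $(L/q)^{\lfloor n/L\rfloor}$. Apply Lemma~\ref{lem:list}(b).

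\emph{(c)} Let $s_1,\ldots,s_L$ be the symbols that a strategy sends if nothing arrives before slot $L$. It clears with $\ast^{L-1}s$ for each distinct symbol $s$ among them. Call $j$ a \emph{repeat} if $s_j=s_i$ for some $i<j$. For a repeat $j$ with symbol $s$, the strategy also clears with a word of length $L+j-1$:
\begin{itemize}
\item If $\delta\ge2$, take $\ast^{j-2}s\ast^{L-1}s$. Packets $1,\ldots,j-1$ arrive in slot $j-1$ and packet $i$ is selected. This cannot yet influence $s_j$. Packets $j,\ldots,j+L-1$ arrive in slot $j+L-1$ and packet $j$ is selected. The pattern is a sawtooth.
\item If $\delta=1$ and the patterns are arbitrary, take $\ast^{L-1}s\ast^{j-2}s$. Packets $1,\ldots,L$ other than $j$ arrive in slot $L$ and packet $i$ is selected. Packet $j$ and packets $L+1,\ldots,L+j-1$ arrive in slot $L+j-1$ and packet $j$ is selected.
\end{itemize}
Give weight $1/N$ to the words $\ast^{L-1}s$ and to these longer words, for all $s\in\mathcal{Q}$ and $L-N+2\le j\le L$. Each of these $N-1$ positions is either a repeat or contributes a new symbol, and position $1$ contributes another symbol. So every strategy collects weight at least one. Lemma~\ref{lem:cover}(a) gives
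\[
\frac qN\Big(\Lambda^{-L}+\sum_{i=1}^{N-1}\Lambda^{i-2L}\Big)\ge1\,,
\]
which is \eqref{eq:nec}.

\emph{(d)} Sufficiency is part of (b). For necessity, let nothing arrive before slot $L$. As $\delta\ge2$, this fixes $s_1,\ldots,s_{L+1}$. Two of the binary symbols $s_1,s_L,s_{L+1}$ agree. Deliver and select the earlier of these two packets in slot $L$ and the later one in slot $2L-1$. Every other packet up to $2L-1$ arrives in the first of these two slots that is not before its own number. Thus each strategy clears with one of the two words $\ast^{L-1}s\ast^{L-2}s$. Apply Lemma~\ref{lem:cover}(b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}: Sufficiency}
\label{app:suff}

\begin{lemma}\label{lem:track}
Under $\mathcal{P}_3$, the loop is stabilizable if
\begin{equation}\label{eq:track}
q>3mN\Lambda^L+4\Lambda^{2L-N}
\end{equation}
for some integer $N$ with $1\le N\le L/2$.
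\end{lemma}

The code consists of runs of one symbol, separated by zones of fresh symbols. The zones limit how long the network can reuse a run. Their position follows the delayed acknowledgments, and their width covers what is not yet acknowledged.

\begin{IEEEproof}
\emph{The strategy.} Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\mathcal{Q}$. Each position $t$ is declared either \emph{single} or part of a \emph{run}, where a run is a maximal interval of positions that are not single. A single position $t$ carries $\xi_t$. All positions of a run carry $\xi_{t'}$, where $t'$ is its first position.

The declaration uses checkpoints $0=a_0<a_1<\cdots$. In stage $i$, let $\sigma_i$ be the first observation other than $\ast$ in $(a_i,a_i+L]$. It exists in every word that can be produced, and it stems from a packet in
\[
J_i=[a_i-L+2,\,a_i+L]\cap[1,\infty)\,.
\]
If some run meeting $J_i$ carries $\sigma_i$, the stage is \emph{long} and $a_{i+1}=a_i+2L-N$. In all other cases it is \emph{short} and $a_{i+1}=a_i+L$. The sender knows $a_{i+1}$ from position $a_i+L+\delta$ on. Let $i(t)$ be the least $i$ with $a_i+L+\delta>t$. Then $a_{i(t)}$ is known at position $t$, and $t$ is declared single if and only if
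\begin{equation}\label{eq:single}
(a_{i(t)}-t)\bmod L<mN\,.
\end{equation}

\emph{Claim 1: all $t\in(a_i+L-N,a_i+L]$ are single.}
For such $t$, the index $j=i(t)$ satisfies $j\le i$ and $a_j>t-L-\delta$. Hence
\[
a_i-a_j<\delta+N\le m(L+N)\,.
\]
A long stage has length $2L-N\ge L+N$. So the number $\nu$ of long stages among $j,\ldots,i-1$ is at most $m-1$. Modulo $L$, the number $a_j-t$ equals $\nu N+(a_i+L-t)$, which lies in $[0,mN)$. This gives \eqref{eq:single}.

It follows that a run meeting $J_i$ ends by position $a_i+L-N$. If stage $i$ is long, such a run meets no later $J_{i'}$.

\emph{Claim 2: $J_i$ contains at most $3mN$ single positions and meets at most four runs.}
Let $\vartheta(t)$ be $t$ plus $N$ times the number of long stages before stage $i(t)$. It is strictly increasing, and \eqref{eq:single} reads $(-\vartheta(t))\bmod L<mN$. Its extra jumps by $N$ are at least $2L-N\ge3L/2$ positions apart, so at most two occur within $J_i$. Thus $\vartheta(J_i)$ lies in $3L$ consecutive integers. At most $3mN$ of these satisfy the congruence condition, and the others form at most four intervals. Positions mapped into the same interval belong to the same run. This proves the claim.

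\emph{Union bound.} Fix a word $o$ of length $n$, and suppose that it is produced. Let $I$ be the number of stages with $a_i+L\le n$, so that $a_I>n-L$. For each of these stages, record its type and a witness. For a long stage, the witness is a run that meets $J_i$ and carries $\sigma_i$. For a short stage, it is the selected packet, which must be a single position in $J_i$.

The witnesses involve $I$ different variables $\xi_t$. Indeed, a packet is selected at most once, and by Claim~1 a run is a witness at most once. The types of the stages before $i$ determine $a_i$ and all declarations up to $a_i+L$. A fixed record therefore prescribes, together with $o$, the values of $I$ fixed and distinct variables. It occurs with probability at most $q^{-I}$.

By \eqref{eq:track} there is a $\rho>\Lambda$ with
\[
\theta=\big(3mN\rho^L+4\rho^{2L-N}\big)/q<1\,.
\]
Since $a_I>n-L$, one has $q^{-I}\le\rho^{L-n}\prod_{i<I}(\rho^{a_{i+1}-a_i}/q)$. By Claim~2, the sum over all records is at most $\rho^{L-n}\sum_{I\ge0}\theta^I$. Lemma~\ref{lem:list}(b) applies.
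\end{IEEEproof}

Now let $q>10ZG$. If $L\le4z$, then $LG\le4ZG$ and \eqref{eq:suff} holds. Otherwise $Z=z<L/4$, and there are two cases.

If $z<m$, then $z=G\Lambda^{-z/m}>G/\Lambda$. So $zG>\Lambda^{2L-1}$ and \eqref{eq:suff} holds again.

If $z\ge m$, take $N=\lceil z/m\rceil$. Then $N\le mN\le2z<L/2$ and $G\Lambda^{-N}\le z$. The right-hand side of \eqref{eq:track} is at most $6zG+4zG$, and Lemma~\ref{lem:track} applies. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}: Necessity}
\label{app:nec}

Let the loop be stabilizable.

\emph{Short dead times.} Let $z_1$ solve \eqref{eq:z} with $m=1$. Then $z_1<L$ and $z\le mz_1$. With $N=\lceil z_1\rceil$, the denominator in \eqref{eq:nec} is at most $G+N\Lambda^{z_1}=G+NG/z_1$. Therefore
\[
q\ge\frac{G}{1/N+1/z_1}\ge\frac{Gz_1}{2}\ge\frac{GZ}{2m}\,,
\]
which settles $m\le25$.

\emph{Long dead times.} Let $m\ge26$ and suppose that $q<GZ/50$. Put $k=m-2$. Since $\delta>(k+1)L$, the first $(k+1)L$ symbols of a strategy do not depend on the observations. The network will use a sawtooth with a random phase, to which the sender cannot adapt in time. Put
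\[
Y=\frac{2q}{G}\,,\qquad \Phi=e^{3/2}Y\,,\qquad g=\frac12\ln\frac GY-\frac32\,.
\]
From $Y<Z/25$, $e^3<25$ and $Z\Lambda^{Z/m}\le G$ one obtains
\begin{equation}\label{eq:gPhi}
\Phi<\frac Z5<L\,,\qquad g>\frac12\ln\frac GZ\ge\frac{Z\ln\Lambda}{2m}>0\,.
\end{equation}

\emph{Step 1: the phase.} Define
\[
\Gamma(u)=\min\big\{1,(u/\Phi)^{1/(g+1)}\big\}\,,\quad
p_\varphi=\Gamma(\varphi+1)-\Gamma(\varphi)
\]
for $\varphi=0,\ldots,L-1$. The $p_\varphi$ sum to one, and they are nonincreasing because $\Gamma$ is concave. Their mean is at most $\int_0^\Phi(1-\Gamma(u))\,du=\Phi/(g+2)$. By \eqref{eq:gPhi},
\begin{equation}\label{eq:mean}
\sum_\varphi p_\varphi\,\varphi\ln\Lambda\le\frac{2m\Phi}{Z}<\frac{2m}{5}\,.
\end{equation}

\emph{Step 2: the family of words.} For phase $\varphi$, frame $j$ is the interval $(jL-\varphi-L,\,jL-\varphi]\cap[1,\infty)$, where $j=1,\ldots,k+1$. All packets of a frame arrive in its last slot. This is a sawtooth pattern, so it is admissible in both classes.

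A \emph{plan} consists of a phase and a sequence of moves. Each move takes the next one or two frames and names one symbol. The plan ends as soon as at least $k$ frames have been taken. Its word $o$ shows the named symbol in the last slot of each frame of a move and $\ast$ elsewhere. A plan with $\mu$ moves receives the weight
\[
\omega(o)=p_\varphi\,\Lambda^{|o|}(2q)^{-\mu}\,.
\]
There are $2q$ choices for each move, so
\begin{equation}\label{eq:total}
\sum_{\text{plans}}\omega(o)\Lambda^{-|o|}=1\,.
\end{equation}

\emph{Step 3: the weight collected by a strategy.} Fix a strategy. For $j\le k$, call $(j,\varphi)$ \emph{linked} if frames $j$ and $j+1$ of phase $\varphi$ have a symbol in common. If $(j,\varphi)$ is not linked, let $d_{j,\varphi}\ge1$ count the phases $\varphi'\ge\varphi$ for which $(j,\varphi')$ is not linked. For each such $\varphi'$, position $jL-\varphi'$ lies in frame $j$ of phase $\varphi$, and its symbol does not recur in the next $L$ positions. That frame therefore contains at least $d_{j,\varphi}$ distinct symbols.

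For a given phase, go through the frames in order. At a linked frame, take two frames and name a common symbol. At any other frame, take one frame and name any of its symbols. The strategy clears with the words of all these plans. Their total weight is at least $p_\varphi S_\varphi$, where $S_\varphi$ is the product of
\begin{itemize}
\item the factor $\Lambda^{-\varphi}$,
\item a factor $G^2/(2q)=G/Y$ for each two-frame move,
\item a factor $d_{j,\varphi}G/(2q)=d_{j,\varphi}/Y$ for each one-frame move.
\end{itemize}
Define the score
\[
\kappa_{j,\varphi}=
\begin{cases}
\frac32+g & \text{if $(j,\varphi)$ is linked,}\\
\frac32-\ln^+(\Phi/d_{j,\varphi}) & \text{otherwise.}
\end{cases}
\]
The logarithm of the factor of a one-frame move is at least the score of its frame. That of a two-frame move is $3+2g$, which is at least any one score and at least the sum of any two. Hence
\begin{equation}\label{eq:S}
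\ln S_\varphi\ge-\varphi\ln\Lambda+\sum_{j=1}^k\kappa_{j,\varphi}\,.
\end{equation}

\emph{Step 4: the mean score is at least $1/2$.} Fix $j$. Let $U$ be the set of phases that are not linked, and let $u=|U|$. The claim is clear for $u=0$. Otherwise put $v=\Gamma(u)\in(0,1]$. Since $p_\varphi$ is nonincreasing, $\sum_{\varphi\in U}p_\varphi\le v$.

As $\varphi$ increases through $U$, the number $d_{j,\varphi}$ takes the values $u,u-1,\ldots,1$. So $p_\varphi$ and $\ln^+(\Phi/d_{j,\varphi})$ are oppositely ordered, and Chebyshev's sum inequality gives
\begin{align*}
\sum_{\varphi\in U}p_\varphi\ln^+\frac{\Phi}{d_{j,\varphi}}
&\le\frac vu\sum_{i=1}^u\ln^+\frac\Phi i
\le\frac vu\int_0^u\ln^+\frac\Phi t\,dt\\
&\le v\Big(1+\ln^+\frac\Phi u\Big)\\
&=v+(g+1)\,v\ln\frac1v\,.
\end{align*}
With $v\ln(1/v)\le1-v$, it follows that
\[
\sum_\varphi p_\varphi\kappa_{j,\varphi}\ge\frac32+g(1-v)-v-(g+1)(1-v)=\frac12\,.
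\]

\emph{Step 5: conclusion.} By Jensen's inequality, \eqref{eq:mean} and \eqref{eq:S}, every strategy collects a total weight of at least
\[
\sum_\varphi p_\varphi S_\varphi\ge\beta:=\exp\Big(\frac{m-2}{2}-\frac{2m}{5}\Big)>1\,.
\]
The weights $\omega/\beta$ thus satisfy the hypothesis of Lemma~\ref{lem:cover}(a). By \eqref{eq:total}, its conclusion reads $1/\beta\ge1$, a contradiction. Therefore $q\ge GZ/50$. \hfill$\blacksquare$

\end{document}
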